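# Fidelity kernels of deep random re-uploading circuits have no barren plateau at small bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum embedding can be trained by maximizing the alignment of its kernel with the labels. This training is expected to fail for deep random circuits, and Thanasilp, Wang, Cerezo and Holmes state a bound to that effect. We show that for fidelity kernels this bound does not hold, and we determine what replaces it. We study noiseless brickwork circuits of Haar-random gates on $n$ qubits, with the data uploaded $L\ge2$ times, once every $\ell$ layers, at bandwidth $1/\mathrm{poly}(n)\le c\le\pi/8$. For well-separated inputs, the variance of the kernel over the gates is $\exp[-\Theta(\min\{n,\ell+c^2nL\})]$ up to polynomial factors. Hence, when $\ell=O(\log n)$, the landscape is flat only if the kernel is already too small to measure, however close the circuit is to a 2-design. For $\ell=1$, $c^2nL=O(1)$ and polynomial depth that is large compared with the training set, we find the leading effect of each bulk gate on the alignment of an arbitrary dataset. Finally, we give a feature-selection task in which polynomially many shots, all taken at Haar-random parameters, raise the alignment from $o(1)$ to within $o(1)$ of its global maximum.

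## I. Introduction

A kernel method can only be as good as its embedding. When a suitable embedding is not known in advance, one can place trainable gates between the data-encoding gates and maximize the kernel target alignment [2, 3]. The resulting problem is non-convex, so it matters whether a random starting point carries a measurable signal.

For quantum neural networks the answer is often no. Deep random circuits [4] and global measurements [5] each cause barren plateaus, on which gradients are exponentially small in the number of qubits. Thanasilp et al. [1] argued that both obstructions carry over to kernel alignment. Their Proposition 4 bounds the fluctuations of the alignment by those of the kernel entries. Their Supplemental Theorem 2 asserts that these entries concentrate exponentially whenever the embedded state of each input is exponentially close to a 2-design over the parameters.

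Here we prove lower bounds that show how far such statements can go. Our circuits are deep and unstructured, every gate is Haar random, and the measurement is global. Nevertheless, with frequent re-uploading and a bandwidth at which the kernel is measurable, gates throughout the circuit have inverse-polynomial gradients. The fidelity-kernel part of that supplemental theorem is therefore false as stated. The results of Ref. [1] on concentration over the *data* are unaffected.

We also prove upper bounds that match up to constants in the exponent. Flatness is controlled by the accumulated strength of the uploads and by the depth *between* consecutive uploads. Table I summarizes the results, and Appendix A compares them with earlier work.

| Question | Answer | Result |
|---|---|---|
| Does expressivity force a flat landscape? | No | Theorem 1, Corollary 1 |
| What sets the variance? | $\min\{n,\ell+c^2nL\}$ | Theorem 2 |
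| What signal does one gate receive? | A classical metric-learning gradient | Theorem 3 |
| Can this signal locate an optimum? | Yes, in an explicit task | Theorem 4 |

**Table I.** Summary of the results. The assumptions are given in the statements.

## II. Results

### A. Framework

Take an even number $n\ge4$ of qubits on a ring. Layer $t$ of a brickwork circuit applies a two-qubit gate to each pair $(u,u+1)$ with $u\equiv t \pmod 2$. For $x\in[-1,1]^n$, the embedding is

$$
U(x,\theta)=S(x)V_L\cdots S(x)V_1,\qquad S(x)=\bigotimes_{u=1}^n e^{-icx_uZ_u/2}.
$$

Each block $V_r$ consists of $\ell$ consecutive layers, and $c>0$ is the bandwidth [7]. The parameter $\theta$ lists all two-qubit gates. At initialization these are independent and Haar distributed on $SU(4)$. Unless stated otherwise, expectations and variances refer to this distribution.

The fidelity kernel is

$$
\kappa_\theta(x,x')=|A|^2,\qquad A=\langle0|U(x,\theta)^\dagger U(x',\theta)|0\rangle .
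$$

For a given pair of inputs we write

$$
\delta=c(x'-x),\qquad s=L\|\delta\|_2^2,\qquad m=\prod_u\cos^L(\delta_u/2).
$$

Given training data $\{x_i,y_i\}_{i=1}^{N_s}$ with $y_i=\pm1$ and Gram matrix $K_{ij}=\kappa_\theta(x_i,x_j)$, the alignment is

$$
\mathrm{TA}(\theta)=\mathcal T(K)=\frac{\sum_{ij}y_iy_jK_{ij}}{N_s\big(\sum_{ij}K_{ij}^2\big)^{1/2}} .
$$

**Definition 1 (Influence of a gate).** Let $\mathbb E_g$ average over the gate $g$ alone. The influence of $g$ on a function $F(\theta)$ is $\mathrm{Inf}_g(F)=\mathbb E|F-\mathbb E_gF|^2$.

Let $\nabla_g$ collect the fifteen derivatives along $g\mapsto e^{-i\vartheta P/2}g$, where $P$ is a non-identity two-qubit Pauli operator. The Poincaré inequality on $SU(4)$ gives $\mathrm{Inf}_g(F)\le C\,\mathbb E\|\nabla_gF\|^2$. Also $\mathrm{Inf}_g(F)\le\mathrm{Var}\,F$. An inverse-polynomial influence therefore rules out a barren plateau under both usual definitions.

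Throughout, $\mathrm{tr}$ is the trace divided by the dimension. The letter $C$ denotes a positive constant that depends only on the parameters declared fixed in each statement. Proofs are in the appendices.

### B. Why expressivity does not flatten the landscape

The two states compared by a kernel are prepared with the same gates. If $x=x'$, these gates cancel. If $x\ne x'$, each upload leaves a small mismatch, and a gate between two uploads decides whether their mismatches reinforce or cancel each other. The next theorem shows that this local effect survives arbitrary scrambling before and after the gate.

**Theorem 1 (Lower bound for every gate).** *Suppose that $|\delta_v|\le\pi/4$ for all $v$. Let $g$ be any gate in the blocks $V_2,\dots,V_L$, and let $u$ be a qubit on which it acts. Then*

$$
\mathrm{Inf}_g\big(\kappa_\theta(x,x')\big)\ \ge\ \tfrac19\,2^{-16\ell}\,e^{-2s-4}\,\sin^4\delta_u .
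$$

*The same bound holds for any pure input state, and with any perfect matching of the qubits in each layer.*

The number of qubits and the number of uploads enter only through $s$. To compare with Ref. [1], we use its expressivity measure

$$
\varepsilon(x)=\big\|\mathbb E\,\rho(x,\theta)^{\otimes2}-\mathbb E_{\rm Haar}\,\rho^{\otimes2}\big\|_1,
$$

where $\rho(x,\theta)$ is the embedded state. We also recall the projected kernel $\kappa^{PQ}=\exp(-\gamma\sum_u\|\rho_u(x)-\rho_u(x')\|_2^2)$, built from the one-qubit marginals [6].

**Corollary 1 (Expressive but not flat).** *Take $\ell=1$, $L=2n$, $c=1/n$ and fixed $\gamma$. For all $x,x'\in[-1,1]^n$, both $\varepsilon(x)$ and $\mathrm{Var}\,\kappa^{PQ}_\theta(x,x')$ are $e^{-\Omega(n)}$. Yet every gate $g$ after the first layer that acts on qubit $u$ satisfies*

$$
\mathrm{Inf}_g\big(\kappa_\theta(x,x')\big)\ge \frac{|x_u-x'_u|^4}{Cn^4}.
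$$

For this circuit, Supplemental Theorem 2 of Ref. [1] would make the variance of the fidelity kernel exponentially small. Its proof reuses an argument in which the two states are averaged independently. That step is valid for independent inputs, but not for a shared $\theta$.

The corollary also reverses the usual comparison between local and global measurements. On the same circuit, the locally measured kernel is flat and the globally measured kernel is not.

### C. Sources of flatness

Theorem 1 decays with $s$ and with $\ell$. Both dependences are necessary.

**Theorem 2 (The variance exponent).** *Fix $\alpha>0$. Let $L\ge2$, $0<c\le\pi/8$ and $\|x-x'\|_2^2\ge\alpha n$. With $\Lambda=\min\{n,\ \ell+c^2nL\}$,*

$$
c^4e^{-C\Lambda}\ \le\ \mathrm{Var}\,\kappa_\theta(x,x')\ \le\ Ce^{-\Lambda/C}.
$$

*Moreover,*

$$
e^{-2c^2nL}\le\mathbb E\,\kappa_\theta(x,x')\le e^{-\min\{n,\,c^2nL\}/C}.
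$$

Suppose that $c\ge1/\mathrm{poly}(n)$. Then the variance is at least inverse polynomial exactly when $\ell+c^2nL=O(\log n)$. The condition on $c^2nL$ is needed anyway, since otherwise the mean kernel value falls below every inverse polynomial. The only additional requirement is that the data be uploaded every $O(\log n)$ layers.

These bounds transfer to the alignment.

**Proposition 1 (From the kernel to the alignment).** *For every dataset,*

$$
\mathrm{Var}\,\mathrm{TA}\le\frac1{N_s}\sum_{ij}\mathrm{Var}\,K_{ij}.
$$

*For two points with opposite labels, $\mathrm{Var}\,\mathrm{TA}\ge\frac14\mathrm{Var}\,K_{12}$.*

The first inequality replaces the prefactor of order $N_s^4$ in Proposition 4 of Ref. [1] by $1/N_s$. The second shows that no bound valid for all datasets can improve on Theorem 2, apart from the factor $c^4$ and constants in the exponent.

### D. The alignment of an arbitrary dataset

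In a larger dataset, contributions from different pairs can cancel. We now identify what remains. Define the classical Gram matrix

$$
K^0_{ij}=\prod_u\cos^{2L}\big(c\,\Delta^{ij}_u/2\big),\qquad \Delta^{ij}=x_j-x_i ,
$$

which is close to a Gaussian kernel at small bandwidth. Let $\Gamma$ be the gradient of its alignment under a change of the metric on the inputs:

$$
\Gamma_{uv}=\frac{\partial}{\partial M_{uv}}\,\mathcal T\Big(\big[K^0_{ij}\,e^{-\frac12\Delta^{ij}\cdot M\Delta^{ij}}\big]_{ij}\Big)\Big|_{M=0}.
$$

For qubits $u,v$ of a gate $g$, possibly equal, put $h_{uv}(g)=\mathrm{tr}(g^\dagger Z_ugZ_v)$.

**Theorem 3 (Effect of one gate on the alignment).** *Fix $a,\eta>0$. Let $\ell=1$, $L\le n^a$, $c\ge n^{-a}$, $c^2nL\le\eta$ and $n\ge C$. For every dataset, every gate $g$ in a layer $t\ge C\log^2n$, and every value of that gate,*

$$
\Big|\,\mathbb E[\mathrm{TA}\mid g]-\mathbb E\,\mathrm{TA}-c^2\sum_{u,v\in g}\Gamma_{uv}h_{uv}(g)\Big|\le Cc^2\log^4n\,\sqrt{N_s/L}.
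$$

By Schur orthogonality, the four functions $h_{uv}$ are orthogonal, with mean $0$ and variance $1/15$. Therefore

$$
\sqrt{\mathrm{Inf}_g(\mathrm{TA})}\ \ge\ c^2\Big[\Big(\tfrac1{15}\sum_{u,v\in g}\Gamma_{uv}^2\Big)^{1/2}-C\log^4n\,\sqrt{N_s/L}\Big].
$$

Suppose that $|\Gamma_{uu}|$ is bounded away from zero, so that the classical kernel would benefit from rescaling feature $u$. If $L\gg N_s\log^8n$, then every gate on qubit $u$ beyond the first $O(\log^2n)$ layers has an inverse-polynomial gradient. The relative error in this estimate decreases with depth.

### E. Training from random parameters

A large variance need not be useful for optimization, so we give an example in which it is. Let $\ell=1$, fix $\tau\in(0,1/2]$, and consider the following procedure.

1. Draw $\lceil n/c^4\rceil$ independent Haar-random values of $\theta$. At each, estimate TA to accuracy $\tau^2c^2/100$ with Loschmidt echo tests.
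2. For each gate $g$ after layer $\lceil\sqrt n\rceil$ and each of its qubits $u$, mark $(g,u)$ if the sample mean of $15\,\mathrm{TA}\cdot h_{uu}(g)$ exceeds $2\tau^2c^2$.
3. Replace each gate that has a mark by a product gate, equal to the identity on its marked qubits and Haar random on any unmarked qubit. This maximizes the marked $h_{uu}$. Draw all other gates afresh from the Haar measure, and call the result $\theta^*$.

**Theorem 4 (Feature selection and a global optimum).** *Fix $a\ge2$ and $\tau$. Let $\ell=1$, $n^2\le L\le n^a$ and $c=\pi/(2L)$. Take $N_s\le n$ points in $\{\pm1\}^n$ with balanced labels, and put $b_u=N_s^{-1}\sum_iy_ix_{iu}$. Suppose that $|b_u|\ge2\tau$ on an unknown set $J$ of features and $|b_u|\le\tau$ elsewhere. Then the procedure uses $\mathrm{poly}(n)$ shots, and*

$$
\mathbb E\,\big|\kappa_{\theta^*}(x,x')-\mathbf 1[x_J=x'_J]\big|=o(1)
$$

*uniformly over $x,x'\in\{\pm1\}^n$, where the expectation is over the procedure.*

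*If in addition $J=\{u\}$ and $y_i=x_{iu}$, then $\mathrm{TA}(\theta^*)\to1/\sqrt2$ in probability. No fidelity kernel has alignment above $1/\sqrt2$, while for Haar-random $\theta$ the alignment tends to $0$ in probability.*

Every measurement is made on a circuit of depth at least $n^2$, drawn from an ensemble whose states are exponentially close to a 2-design.

## III. Discussion

The expressivity of the individual embedded states does not determine whether a fidelity kernel can be trained. For random brickwork embeddings, the relevant quantity is $\ell+c^2nL$. The advice in Ref. [1] to avoid deep unstructured circuits is justified for a deep block between two uploads. It does not apply to a deep embedding made of shallow blocks.

We claim no quantum advantage. Under the assumptions of Theorem 3, our proof gives $\mathbb E|K_{ij}-K^0_{ij}|^2\le C/L$, so a typical deep kernel is close to a classical one. The task in Theorem 4 is also classically easy. Both facts fit the proposed link between the absence of barren plateaus and classical simulability [20].

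Our circuits are noiseless, and we have not optimized the constants. Theorem 4 concerns one specific procedure. Whether plain gradient ascent reaches comparable values remains open.

## Appendix A: Related work

**Concentration over the data.** Bandwidth tuning [7] and symmetry [11] can keep a kernel from concentrating over its inputs. Ref. [10] transfers variance bounds from neural networks to associated kernels, which have no trainable parameters. The resemblance of small-bandwidth quantum kernels to Gaussian kernels appears in Refs. [8, 9]. Our subject is the dependence on the trainable gates at fixed data.

**Circuits without barren plateaus.** Identity-block initialization [12] produces cancellations by correlating the initial gates. Here the gates are independent, and the cancellation comes from the definition of the kernel. Under non-unital noise, only the last $O(\log n)$ layers of a random circuit remain trainable [13]. Ref. [14] proves that a subset of the parameters of a Hamiltonian-embedding model avoids barren plateaus. An echo structure alone is not enough: Ref. [15] gives echo circuits with unconcentrated observables and exponentially small gradients. We know of no earlier lower bound for the bulk gates of a deep Haar-random trainable kernel.

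**Borrowed tools.** The idea that fidelity decay is governed by time correlations of the perturbation is due to Prosen [16]. We use the Pauli Markov chain of Ref. [17], the purity recursion of Ref. [18], and the identity–swap walk of Ref. [19], whose authors also analyze the mean fidelity of noisy random circuits. Lemmas 1–3 adapt standard arguments, and we prove them in the forms we need.

## Appendix B: Preliminaries

For a fixed pair $x,x'$, absorb each $S(x)$ into the layer preceding it. This preserves the Haar measure, all influences, and the functions $h_{uv}$. We may therefore write

$$
A=\langle0|V_1^\dagger\cdots V_L^\dagger\,DV_L\cdots DV_1|0\rangle,\qquad D=\bigotimes_ue^{-i\delta_uZ_u/2}. \tag{B1}
$$

**Lemma 1.** *Let a compact group act transitively on a space with its invariant probability measure. Every $f$ in an invariant $d$-dimensional space of continuous functions satisfies $\sup|f|^2\le d\,\mathbb E|f|^2$.*

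*Proof.* For an orthonormal basis $f_k$, the function $\sum_k|f_k|^2$ is invariant, so it equals its mean $d$. Apply Cauchy–Schwarz. ∎

### 1. The mean fidelity

A *wire* is the stretch of a qubit line from one gate to the next gate on that qubit, or to the output. Put $\lambda(\varphi)=(1+2\cos\varphi)/3$. Taylor's theorem gives $1-\varphi^2/3\le\lambda(\varphi)\le1-\varphi^2/4$ for $|\varphi|\le\pi/2$, and hence

$$
e^{-\varphi^2}\le\lambda(\varphi)\le e^{-\varphi^2/4}\qquad(|\varphi|\le\pi/2). \tag{B2}
$$

**Lemma 2.** *Let $\rho$ be the output of any circuit of independent Haar two-qubit gates on a pure input. Let $\rho'$ be the output when $e^{-i\varphi_eZ/2}$ is inserted on each wire $e$. There is a random set $\mathcal O$ of wires, whose law does not depend on the angles, such that*

$$
\mathbb E\,\mathrm{Tr}\rho\rho'=\mathbb E\prod_{e\in\mathcal O}\lambda(\varphi_e).
$$

*Every set $B$ of wires present at a common time satisfies $\Pr[B\cap\mathcal O=\emptyset]\le2^{-|B|}$.*

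*Proof.* Apply the gates one at a time, each followed by the rotations on its two output wires. For Pauli strings $P$, track

$$
w(P)=2^{-n}\,\mathbb E[\mathrm{Tr}(P\rho)\,\mathrm{Tr}(P\rho')].
$$

Initially $w$ is a probability distribution. At the end, its sum is the mean fidelity.

Let $R(Q,P)=\mathrm{tr}(QgPg^\dagger)$. For non-identity two-qubit Paulis, Schur orthogonality gives $\mathbb ER(Q,P)=0$ and

$$
\mathbb E[R(Q,P)R(Q',P')]=\tfrac1{15}\mathbf 1[Q=Q',\,P=P'].
$$

Thus a gate acts on $w$ as a Markov step. It keeps $II$, and replaces any other pair of letters by a uniformly random non-identity pair. Terms with $Q\ne Q'$ vanish, so the subsequent rotations act only through their diagonal Pauli matrix elements. These are $\cos\varphi_e$ for $X,Y$ and $1$ for $I,Z$.

Let $\mathcal O$ be the set of wires on which the Markov chain carries a non-identity letter. Given $\mathcal O$, these letters are independent and uniform on $\{X,Y,Z\}$. Averaging over them proves the formula.

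Setting all angles to zero shows that the law of the chain at any time is $2^{-n}\mathbb E[\mathrm{Tr}(P\rho)^2]$, where $\rho$ is the state at that time. Summing over strings that are trivial on $B$ gives $2^{-|B|}\mathbb E\,\mathrm{Tr}\rho_{B^c}^2\le2^{-|B|}$. ∎

### 2. Scrambling on the ring

**Lemma 3.** *Let $V$ consist of $k\ge1$ Haar brickwork layers, and put $\beta_k=2^{-n}+(4/5)^{2k}$.*

1. *Every Pauli string $P\ne I$ satisfies $\mathbb E\langle0|V^\dagger PV|0\rangle^2\le\beta_k$.*
2. *The ensemble $V|0\rangle$ has $\varepsilon\le n2^n(4/5)^{2k-2}$.*
3. *For unit vectors $\psi,\psi'$ and a unitary $O$, jointly independent of $V$,*
$$
\mathbb E\big|\langle\psi|V^\dagger OV|\psi'\rangle-\mathrm{tr}(O)\langle\psi|\psi'\rangle\big|^2\le\beta_k^{1/3}.
$$

*Proof.* Let $\mathsf F$ swap two copies of a qubit, and put $\omega_0=I/4$ and $\omega_1=\mathsf F/2$. We may twirl each input qubit, which gives the two-copy operator $\frac23\omega_0+\frac13\omega_1$. Averaging over a gate fixes $\omega_0\otimes\omega_0$ and $\omega_1\otimes\omega_1$. It sends either mixed product to $\frac45\omega_0\otimes\omega_0+\frac15\omega_1\otimes\omega_1$. Hence $\mathbb E\rho^{\otimes2}=\mathbb E\bigotimes_u\omega_{\nu_u}$ for a random bit string $\nu$. For $u$ in the support of $P$ and any set $B$ of qubits, it follows that

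$$
\mathbb E[\mathrm{Tr}(P\rho)^2]\le\Pr[\nu_u=1],\qquad \mathbb E\,\mathrm{Tr}\rho_B^2=2^{-|B|}\,\mathbb E\,4^{\sum_{v\in B}\nu_v}. \tag{B3}
$$

Let $p_t(j)$ be the mean purity, after $t$ layers, of an arc formed by $j$ adjacent gate positions of layer $t+1$. Averaging over a gate sends $\mathsf F\otimes I$ to $\frac25(I\otimes I+\mathsf F\otimes\mathsf F)$. Applying this at both ends of the arc gives

$$
p_t(j)=\tfrac4{25}\big[p_{t-1}(j-1)+2p_{t-1}(j)+p_{t-1}(j+1)\big]
$$

for $0<j<n/2$, with boundary and initial values $1$. The function $p_*(j)=(4^j+2^n4^{-j})/(2^n+1)$ is a fixed point. Therefore $0\le p_t-p_*\le(4/5)^{2t}$.

The mean purity of one qubit after $k$ layers is $\frac25(1+p_{k-1}(1))$. By (B3) it also equals $\frac12+\frac32\Pr[\nu_u=1]$. Hence

$$
\Pr[\nu_u=1]\le\frac1{2^n+1}+\frac4{15}\Big(\frac45\Big)^{2k-2}\le\beta_k,
$$

which proves part 1.

For part 2, two neighbors that share a gate in the last layer have equal bits. For each of the other $n/2$ neighboring pairs, (B3) and the identity $16^{\nu_u}=5\cdot4^{\nu_u}-4$ give

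$$
9\Pr[\nu_u\ne\nu_{u+1}]=\mathbb E(4^{\nu_u}-4^{\nu_{u+1}})^2=8\big(p_{k-1}(1)-p_k(1)\big).
$$

So $\nu$ is nonconstant with probability at most $\frac n2(4/5)^{2k-2}$. The global Haar twirl contracts the trace norm and fixes the operators of the two constant strings. Since $\|\bigotimes_u\omega_{\nu_u}\|_1\le2^n$, part 2 follows.

For part 3, expand $O$ in Pauli strings. The squared moduli of its coefficients sum to one. The law of $V$ is invariant under left multiplication by Paulis, so different strings give uncorrelated contributions. It suffices to treat $O=P\ne I$.

Write $V^\dagger PV=\sum_Qa_QQ$. By invariance under right multiplication by one-qubit Cliffords, $\mathbb Ea_Qa_{Q'}=0$ for $Q\ne Q'$, and the probability distribution $\pi(Q)=\mathbb Ea_Q^2$ depends only on the support of $Q$. For every set $B$,

$$
\sum_{\mathrm{supp}\,Q\subseteq B}|\langle\psi|Q|\psi'\rangle|^2=2^{|B|}\big\|\mathrm{Tr}_{B^c}|\psi'\rangle\langle\psi|\big\|_2^2\le2^{|B|}.
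$$

The quantity to be bounded is thus at most $\mathbb E_\pi(2/3)^{|Q|}\le(\mathbb E_\pi3^{-|Q|})^{1/3}$, by Jensen's inequality and $(2/3)^3\le1/3$. Finally, $\mathbb E_\pi3^{-|Q|}=\mathbb E\langle0|V^\dagger PV|0\rangle^2\le\beta_k$. ∎

### 3. An orthogonal expansion of the amplitude

A *site* $(r,u)$ is the position of qubit $u$ in upload $r$. For a set $E$ of sites, let $\Omega_E$ be the amplitude (B1) with the rotations replaced by $Z$ on $E$ and by the identity elsewhere. Then $|\Omega_E|\le1$ and $\Omega_\emptyset=1$. Let $\mu$ be the law of the random set that contains each site $(r,u)$ independently with probability $\sin^2(\delta_u/2)$.

**Lemma 4.** *We have $\mathbb EA=m$ and*

$$
\mathrm{Inf}_g(A)=\sum_E\mu(E)\,\mathrm{Inf}_g(\Omega_E).
$$

*Moreover, with $q=\sum_u\sin^2(\delta_u/2)$,*

$$
\mathbb E|A-m|^2\le\min\Big\{\beta_\ell^{1/3},\ 2q\sum_{k=1}^L\beta_{k\ell}^{1/3}\Big\}.
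$$

*Proof.* Expanding every rotation gives $A=\sum_Ea_E\Omega_E$, where $|a_E|^2=\mu(E)$ and $a_\emptyset=m$.

Fix a site $e$ on qubit $u$. Multiply the preceding gate on the left by $X_u$, and the following gate, if there is one, on the right by $X_u$. This change of variables preserves the measure and commutes with each $\mathbb E_g$. It reverses the sign of $\Omega_E$ if $e\in E$ and fixes $\Omega_E$ otherwise. Consequently, both $\{\Omega_E\}$ and $\{\Omega_E-\mathbb E_g\Omega_E\}$ are orthogonal families. This proves the first two claims and gives

$$
\mathbb E|A-m|^2=\sum_{E\ne\emptyset}\mu(E)\,\mathbb E|\Omega_E|^2.
$$

For $E\ne\emptyset$, let $r$ be the last upload that meets $E$. Let $r'$ be the previous such upload, with $r'=0$ if there is none. The blocks after upload $r$ cancel, so $\Omega_E=\langle\psi|V^\dagger PV|\psi'\rangle$ with $V=V_r\cdots V_{r'+1}$ and $P\ne I$. Lemma 3 gives $\mathbb E|\Omega_E|^2\le\beta_{(r-r')\ell}^{1/3}$, which proves the first bound.

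For the second bound, the event $r-r'=k$ requires either $r=k$, or that upload $r-k$ meets $E$. The first possibility has probability at most $q$. Conditioning on $r$ leaves the earlier sites independent, so the second also has probability at most $q$. ∎

## Appendix C: Proof of Theorem 1: Lower bound for every gate

Let $g$ lie in block $r\ge2$. Let $\mathbf g$ list the $\ell$ gates of this block that act on qubit $u$, and put $f(\mathbf g)=\mathbb E[\kappa\mid\mathbf g]$. We compare two values of $f$.

At $\mathbf g_+$, all these gates are the identity. Uploads $r-1$ and $r$ on qubit $u$ then lie on a single wire $e$ of the remaining Haar circuit, with total angle $2\delta_u$.

At $\mathbf g_-$, we set $g=X_u$ and keep the other gates in the list equal to the identity. Since

$$
e^{-i\delta_uZ/2}Xe^{-i\delta_uZ/2}=X,
$$

both branches of the kernel now carry just $X$ on $e$. Absorbing it into the preceding Haar gate gives the same circuit as before, with angle $0$ on $e$.

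Lemma 2 therefore yields

$$
f(\mathbf g_-)-f(\mathbf g_+)=\big(1-\lambda(2\delta_u)\big)\;\mathbb E\Big[\mathbf 1_{e\in\mathcal O}\prod_{e'\in\mathcal O\setminus\{e\}}\lambda(\varphi_{e'})\Big].
$$

Two uploads merge on another qubit only if that qubit is paired with $u$ throughout the block. At most one qubit has this property. Hence all $|\varphi_{e'}|\le\pi/2$ and $\sum_{e'\ne e}\varphi_{e'}^2\le s+2$. By (B2), the product is at least $e^{-s-2}$. Also $\Pr[e\in\mathcal O]\ge1/2$ and $1-\lambda(2\delta_u)=\frac43\sin^2\delta_u$. Thus

$$
f(\mathbf g_-)-f(\mathbf g_+)\ge\tfrac23e^{-s-2}\sin^2\delta_u .
$$

The two points differ only in $g$, so $\sup|f-\mathbb E_gf|$ is at least half of this amount.

In each of its $\ell$ arguments, $f-\mathbb E_gf$ is a combination of monomials of degree two in the matrix entries and degree two in their conjugates. Such functions form a translation-invariant space of dimension at most $2^{16\ell}$. Jensen's inequality and Lemma 1 give

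$$
\mathrm{Inf}_g(\kappa)\ge\mathbb E|f-\mathbb E_gf|^2\ge2^{-16\ell}\cdot\tfrac19e^{-2s-4}\sin^4\delta_u .
$$

Neither the ring geometry nor the choice of pure input was used. ∎

*Proof of Corollary 1.* Here $s\le8$ and $|\delta_u|\le2/n\le\pi/4$, so Theorem 1 gives the influence bound. For each $x$, the embedded state is distributed as the output of $2n$ Haar layers. Lemma 3 gives $\varepsilon(x)\le n2^n(4/5)^{4n-2}=e^{-\Omega(n)}$. It also gives $\mathbb E\|\rho_u-I/2\|_2^2\le\frac32\beta_{2n}$. Therefore $\mathrm{Var}\,\kappa^{PQ}\le\mathbb E(1-\kappa^{PQ})\le6\gamma n\beta_{2n}$. ∎

## Appendix D: Proof of Theorem 2: The variance exponent

**The mean.** First, $\mathbb E\kappa\ge m^2\ge e^{-s/2}\ge e^{-2c^2nL}$.

For the upper bound, write $\lambda_u=\lambda(\delta_u)$. Lemma 2 and Hölder's inequality over the $L$ uploads give

$$
\mathbb E\kappa\le\max_r\ \mathbb E\prod_u\big[\lambda_u^L+(1-\lambda_u^L)\mathbf 1_{(r,u)\notin\mathcal O}\big]\le\prod_u\frac{1+\lambda_u^L}2 . \tag{D1}
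$$

The last step expands the product and uses $\Pr[B\cap\mathcal O=\emptyset]\le2^{-|B|}$. By (B2), the right side is at most $\exp[-C^{-1}\sum_u\min\{1,L\delta_u^2\}]$. Since $|x_u-x'_u|\le2$,

$$
\sum_u\min\{1,L\delta_u^2\}\ge\tfrac14\|x-x'\|_2^2\min\{1,Lc^2\}\ge\tfrac\alpha4\min\{n,c^2nL\}.
$$

**Upper bound on the variance.** Since $0\le\kappa\le1$, we have $\mathrm{Var}\,\kappa\le\mathbb E\kappa$. Since $|\kappa-m^2|\le2|A-m|$, Lemma 4 also gives $\mathrm{Var}\,\kappa\le4\beta_\ell^{1/3}$. The geometric mean of these two bounds is at most $Ce^{-\Lambda/C}$.

**Lower bound on the variance.** Some qubit $u$ has $|\delta_u|\ge c\sqrt\alpha$. Theorem 1 then gives $\mathrm{Var}\,\kappa\ge c^4e^{-C(\ell+c^2nL)}$. It remains to prove $\mathrm{Var}\,\kappa\ge c^4e^{-Cn}$.

Replacing the input by an independent product $\phi$ of Haar one-qubit states does not change the law of $\kappa$. Fix $O=U(x,\theta)^\dagger U(x',\theta)$ and put $z(\phi)=\langle\phi|O|\phi\rangle$. Its mean over $\phi$ is $\mathrm{tr}\,O$, and its variance is

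$$
\sigma^2=\sum_{P\ne I}3^{-|P|}\,|\mathrm{tr}(PO)|^2\ge3^{-n}\big(1-|\mathrm{tr}\,O|^2\big).
$$

Some two values of $z$ are at least $\sigma$ apart. Changing one qubit at a time, we find product states that differ on a single qubit and whose values satisfy $|z_1-z_2|\ge\sigma/n$.

As that qubit varies, $z$ ranges over the numerical range of a $2\times2$ matrix. This set is convex by the Toeplitz–Hausdorff theorem, so it contains $(z_1+z_2)/2$. Now

$$
\frac{|z_1|^2+|z_2|^2}2-\Big|\frac{z_1+z_2}2\Big|^2=\frac{|z_1-z_2|^2}4 .
$$

Hence $|z|^2$ deviates from its mean by at least $\sigma^2/(8n^2)$ somewhere.

The function $|z|^2$ has degree at most two in each Bloch vector. Lemma 1 with $d=9^n$ gives

$$
\mathrm{Var}_\phi|z|^2\ge\frac{(1-|\mathrm{tr}\,O|^2)^2}{64n^4\,81^n}.
$$

Average over $\theta$, using $|\mathrm{tr}\,O|^2\le\mathbb E_\phi|z|^2$ and Jensen's inequality. This yields

$$
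\mathrm{Var}\,\kappa\ge\frac{(1-\mathbb E\kappa)^2}{64n^4\,81^n}.
$$

Finally, (D1) gives $1-\mathbb E\kappa\ge(1-\lambda_u)/2\ge c^2/C$. ∎

*Proof of Proposition 1.* Nonzero vectors satisfy

$$
\|v-v'\|^2\ge\|v\|\,\|v'\|\,\big\|v/\|v\|-v'/\|v'\|\big\|^2 .
$$

Matrices with unit diagonal have Frobenius norm at least $\sqrt{N_s}$. For such matrices it follows that

$$
|\mathcal T(K)-\mathcal T(K')|\le\|K-K'\|_F/\sqrt{N_s}. \tag{D2}
$$

Squaring and averaging over two independent Gram matrices proves the first claim. For two oppositely labelled points, $\mathrm{TA}=(1-\kappa)/\sqrt{2(1+\kappa^2)}$. Its derivative in $\kappa$ is at most $-1/2$ on $[0,1]$, which proves the second claim in the same way. ∎

## Appendix E: Proof of Theorem 3: Effect of one gate on the alignment

The effect of one gate is much smaller than the available bound on the fluctuation of the kernel. To separate it from the nonlinear remainder, we first bound the full influence of that gate.

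**Lemma 5.** *Under the assumptions of Theorem 3, every pair of inputs satisfies*

$$
\mathbb E|A-m|^2\le C/L,\qquad \mathrm{Inf}_g(A)\le Cc^4\log^8n .
$$

*Proof.* Each site belongs to $E$ with probability at most $c^2$. Thus $q\le\eta/L$. Also $\sum_{k\le L}\beta_k^{1/3}\le C+L2^{-n/3}\le C$. Lemma 4 now gives the first bound.

For the second, choose $k=\lceil C_1\log n\rceil$ with $C_1$ so large that

$$
\beta_k^{1/3}\le c^4,\qquad \mu(|E|\ge k)\le\eta^k/k!\le c^4 .
$$

Let $g$ lie in layer $t>k^2$, and fix $E$ with $|E|<k$. Divide the $k^2$ layers before layer $t$ into $k$ windows of $k$ layers. At least one window, $W_-$, has no site of $E$ in the uploads following its layers. Choose $W_+$ in the same way among the $k^2$ layers after layer $t$. If the circuit ends too early, append Haar layers without uploads, which leaves $\Omega_E$ unchanged.

We can then write

$$
\Omega_E=\langle\psi|W_-^\dagger B^\dagger W_+^\dagger\,O\,W_+B'W_-|\psi'\rangle .
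$$

Here $\psi,\psi'$ come from the layers before $W_-$, and the unitary $O$ comes from those after $W_+$. The circuits $B$ and $B'$ lie between the windows, without and with the $Z$ insertions. Apply part 3 of Lemma 3 first to $W_+$ and then to $W_-$. This gives

$$
\mathbb E\big|\Omega_E-\mathrm{tr}(O)\,\mathrm{tr}(B^\dagger B')\,\langle\psi|\psi'\rangle\big|^2\le4c^4. \tag{E1}
$$

Only the factor $\mathrm{tr}(B^\dagger B')$ can depend on $g$. By cyclicity it equals $\mathrm{tr}(V_t^\dagger O_+V_tO_-)$. Here $O_+$ is the product of the insertions of $B'$ after layer $t$, propagated backward to that layer. Similarly, $O_-$ is the product of its earlier insertions, propagated forward. If either operator acts trivially on the qubits of $g$, the trace does not depend on $g$.

Dependence on $g$ therefore requires two sites of $E$, one before $g$ and one after it, each within $k^2$ layers and distance $k^2$ of $g$. These two regions are disjoint and contain $O(k^4)$ sites each. The $\mu$-probability of meeting both is at most $Cc^4k^8$.

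For every other $E$ with $|E|<k$, (E1) gives $\mathrm{Inf}_g(\Omega_E)\le4c^4$. Since $\mathrm{Inf}_g(\Omega_E)\le1$ always, Lemma 4 completes the proof. ∎

**Conditional mean of the amplitude.** Averaging over a full Haar layer sends $V^\dagger OV$ to $\mathrm{tr}(O)I$. Apply this in (B1) to all layers other than $t$, from last to first. What remains is $(\mathrm{tr}\,D)^{L-2}\,\mathrm{tr}(V_t^\dagger DV_tD)$. The last trace factorizes over the gates of layer $t$. Averaging over those other than $g$ gives

$$
\mathbb E[A\mid g]=m\,\mathrm{tr}(g^\dagger\tilde Dg\tilde D),\qquad \tilde D=\prod_{u\in g}\big(1-i\tan(\delta_u/2)Z_u\big).
$$

Expanding in $\delta$,

$$
\mathbb E[A\mid g]-m=-\frac m4\sum_{u,v\in g}\delta_u\delta_vh_{uv}(g)+O(c^3). \tag{E2}
$$

**Linearization of the alignment.** From now on, $A$ and $m$ denote the matrices of amplitudes and of their means over the dataset. Thus $K^0_{ij}=m_{ij}^2$. We use the inner product $\langle X,X'\rangle=N_s^{-2}\sum_{ij}\overline{X_{ij}}X'_{ij}$ and its norm, and write $\circ$ for the entrywise product.

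With $Y=yy^{\mathsf T}$, we have $\mathcal T(K)=\langle Y,K\rangle/\|K\|$. Its gradient at $K^0$ is

$$
G=\frac{Y}{\|K^0\|}-\frac{\mathcal T(K^0)\,K^0}{\|K^0\|^2}.
$$

All entries of $K^0$ lie in $[e^{-2\eta},1]$, so the entries of $G$ are bounded by a constant. By the chain rule,

$$
\Gamma_{uv}=-\frac1{2N_s^2}\sum_{ij}G_{ij}K^0_{ij}\Delta^{ij}_u\Delta^{ij}_v. \tag{E3}
$$

Any two Gram matrices satisfy

$$
|\mathcal T(K)-\mathcal T(K')-\langle G,K-K'\rangle|\le C\sqrt{N_s}\,\|K-K'\|\,\big(\|K-K^0\|+\|K'-K^0\|\big).
$$

If both lie within $e^{-2\eta}/2$ of $K^0$, this holds because the Hessian of $\mathcal T$ is bounded on that ball. Otherwise the last bracket is at least $e^{-2\eta}/2$, and the inequality follows from (D2).

Entrywise,

$$
|A|^2-|A'|^2=2m\,\mathrm{Re}(A-A')+\mathrm{Re}\big[(A-A')\overline{(A+A'-2m)}\big].
$$

Also $\|K-K'\|\le2\|A-A'\|$ and $\|K-K^0\|\le2\|A-m\|$. Using the bound on the entries of $G$, we obtain

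$$
\big|\mathcal T(K)-\mathcal T(K')-\langle G,2m\circ\mathrm{Re}(A-A')\rangle\big|\le C\sqrt{N_s}\,\|A-A'\|\,\big(\|A-m\|+\|A'-m\|\big). \tag{E4}
$$

**Conclusion.** Let $A$ use the prescribed value of $g$, and let $A'$ use a Haar-random value. All other gates are random and shared. As functions of $g$, the amplitudes lie in an invariant space of dimension at most $256$ that contains the constants. By Lemma 1, prescribing $g$ increases the mean squares of $A-\mathbb E_gA$ and $A-m$ by at most this factor. Lemma 5 therefore gives

$$
\mathbb E\|A-A'\|^2\le Cc^4\log^8n,\qquad \mathbb E\|A-m\|^2+\mathbb E\|A'-m\|^2\le C/L .
$$

Take expectations in (E4). By Cauchy–Schwarz, the right side contributes at most $Cc^2\log^4n\sqrt{N_s/L}$. By (E2) and (E3), the linear term has mean $c^2\sum_{u,v\in g}\Gamma_{uv}h_{uv}(g)+O(c^3)$. Since $c\le\sqrt{\eta/L}$, the last error is absorbed. ∎

## Appendix F: Proof of Theorem 4: Feature selection and a global optimum

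**The marks are correct.** Here $c^2nL=O(1/n)$, so $K^0_{ij}=1-O(1/n)$. The labels are balanced, so $\mathcal T(K^0)=O(1/n)$ and $G_{ij}=y_iy_j+O(1/n)$. Equation (E3) becomes $\Gamma_{uv}=b_ub_v+O(1/n)$. Since $N_s/L\le1/n$, Theorem 3 and the orthogonality of the $h_{uv}$ give

$$
15\,\mathbb E[\mathrm{TA}\cdot h_{uu}(g)]=c^2\big(b_u^2+o(1)\big)
$$

uniformly over the gates tested.

By (D2) and Hoeffding's inequality, polynomially many shots achieve the accuracy in step 1 at all sample points with probability $1-o(1)$. We set the diagonal entries of each estimated Gram matrix to one. Hoeffding's inequality also places each of the at most $nL$ sample means of $\mathrm{TA}\cdot h_{uu}$ within $\tau^2c^2/100$ of its expectation, with total failure probability $o(1)$. The statistic in step 2 is then within $(0.3\tau^2+o(1))c^2$ of $c^2b_u^2$. Thus, with probability $1-o(1)$, a tested pair $(g,u)$ is marked exactly when $u\in J$. We condition on this event, which is independent of the fresh randomness in step 3.

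**The trained kernel.** Write $\psi(x)=U(x,\theta^*)|0\rangle$. Let $x''$ agree with $x'$ on $J$ and with $x$ elsewhere.

The inputs $x''$ and $x'$ differ only outside $J$. There, every upload directly follows a Haar gate and precedes another Haar gate or the output. The sign-reversal argument of Lemma 4 applies and gives

$$
\mathbb E\langle\psi(x'')|\psi(x')\rangle=\prod_{u\notin J}\cos^L(\delta_u/2)=1-O(1/n).
$$

Hence $\mathbb E\|\psi(x'')-\psi(x')\|^2=o(1)$. If $x_J=x'_J$, then $x''=x$, and the claim about the kernel follows.

Otherwise, let $B\ne\emptyset$ be the set on which $x$ and $x''$ differ, and put $t_0=\lceil\sqrt n\rceil$. Replacing $x''$ by $x$ in the first $t_0$ uploads changes the state by at most $t_0nc=o(1)$ in norm. After layer $t_0$, the qubits of $B$ undergo only uploads. Their relative rotations accumulate to $e^{\mp i(L-t_0)cZ_u}$, where $(L-t_0)c=\pi/2-t_0c$. Therefore

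$$
|\langle\psi(x)|\psi(x'')\rangle|\le\Big|\langle\chi|\prod_{u\in B}Z_u|\chi\rangle\Big|+o(1),
$$

where $\chi$ is distributed as the output of $t_0$ Haar layers. By Lemma 3, the first term has mean square at most $\beta_{t_0}=o(1)$. This proves the claim about the kernel.

**The alignment.** Suppose that $J=\{u\}$ and $y_i=x_{iu}$, and put $K^*_{ij}=\mathbf 1[y_i=y_j]$. The trained Gram matrix satisfies $\mathbb E\|K-K^*\|^2=o(1)$. For balanced labels, $\|K^*\|=\mathcal T(K^*)=1/\sqrt2$. Hence $\mathrm{TA}(\theta^*)\to1/\sqrt2$ in probability.

Every matrix with nonnegative entries satisfies $\langle Y,K\rangle\le\langle K^*,K\rangle\le\|K\|/\sqrt2$, so no fidelity kernel has a larger alignment. At a Haar-random point, $\mathbb E(1-K_{ij})\le1-m_{ij}^2=o(1)$. The Gram matrix then approaches the all-ones matrix, whose alignment is zero. ∎
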